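# A Short Proof of the Efficiency of Least Squares for Total Causal Effects

Claude

*Autonomous unpublished manuscript*

#### Abstract

Consider a linear structural equation model with independent errors, whose causal graph is known up to a maximally oriented partially directed acyclic graph $\mathcal G$. Guo and Perković (2022) showed that their $\mathcal G$-regression estimator is consistent for every identified total effect, and that no consistent, differentiable function of the sample covariance has a smaller asymptotic covariance. We give a short, self-contained proof. The influence function of $\mathcal G$-regression is a linear combination of products $X_i\epsilon_j$, one for each edge $i\to j$ of the true graph. Perturbing one error term shows that these products are uncorrelated with the influence function of any consistent estimator of zero in the same differentiable class. Efficiency then follows from the Pythagorean theorem. The proof covers joint interventions and arbitrary errors with finite variance.

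**Keywords:** linear structural equation model, total effect, MPDAG, influence function, least squares

## 1. Introduction

In a linear structural equation model (SEM), one total causal effect can often be written as many different functions of the covariance matrix. These functions agree at the population covariance but not at the sample covariance, so they give competing estimators. Guo and Perković (2020, 2022) settled the competition when the errors are independent and the causal directed acyclic graph (DAG) is known up to a maximally oriented partially directed acyclic graph (MPDAG) $\mathcal G$. Their main theorem gives two guarantees for the $\mathcal G$-regression estimator.

**Completeness.** It is consistent for each total effect that $\mathcal G$ identifies, with any number of treatments.

**Efficiency.** Its asymptotic covariance is minimal among consistent, differentiable functions of the sample covariance, whether or not the errors are Gaussian.

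The original efficiency argument enlarges $\mathcal G$ to a saturated graph and reparametrizes the positive definite cone by a diffeomorphism. It then computes the joint asymptotic covariance of the regression coefficients in that graph, optimizes a quadratic form over the free part of a gradient, and checks that $\mathcal G$-regression attains the optimum. The completeness argument rests on the nonparametric identification formula of Perković (2020), which is proved by do-calculus.

Our proof needs none of these steps. Although an estimator cannot use the true DAG, its analysis can. In terms of the errors of that DAG, efficiency reduces to one derivative and one expectation (Lemma 10), and no variance has to be computed. Completeness follows by regrouping the terms of Wright's path formula.

Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 prove completeness, and Section 6 proves efficiency. Two elementary graphical lemmas are proved in Appendix A.

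## 2. Related work

The estimator, the block-recursive representation and the theorem are due to Guo and Perković (2022), and theirs is the only earlier proof of the full result that we know. Lemma 3 and Proposition 5 below are their Corollary 4 and Proposition 9, and Lemma 4 plays the role of their Lemma 5. All three are proved here. Henckel et al. (2022) and Witte et al. (2020) study efficiency within the smaller class of adjustment estimators.

The final step of our proof is classical: an estimator has minimum variance if it is uncorrelated with every estimator of zero (Lehmann and Scheffé, 1950; Rao, 1952). Hausman (1978) uses the asymptotic form of this orthogonality. That normal-theory conclusions about coefficients can survive when Gaussianity is replaced by independence is the theme of *asymptotic robustness* in covariance structure analysis; see Anderson and Amemiya (1988), Browne and Shapiro (1988) and Satorra and Neudecker (1994). The disappearance of the squared errors in Lemma 10 is an instance of that phenomenon.

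Under Gaussian errors, the products $X_i\epsilon_j$ are proportional to the scores of the edge coefficients, and efficiency follows from likelihood theory (Guo and Perković, 2022, §5; see also Gajewski et al., 2026). Such products also appear in the influence functions of half-trek estimators (Mareis et al., 2026). Our contribution is a direct proof of the whole theorem along these lines. It uses no result from these works.

## 3. Linear SEMs, MPDAGs and identification

### 3.1 Linear SEMs and total effects

Let $\mathcal D$ be a DAG on a finite set $V$. A *linear SEM on $\mathcal D$* is a system

$$X=\Gamma^\top X+\epsilon,\qquad \Gamma=(\gamma_{ij}),\qquad \gamma_{ij}=0\text{ unless } i\to j\text{ in }\mathcal D, \tag{1}$$

whose errors $\epsilon_j$ are independent, with mean zero and finite positive variance. Thus $X=C\epsilon$ for $C:=(I-\Gamma)^{-\top}$, and $\Sigma:=\mathbb E XX^\top$ is positive definite. Let $\mathcal M_{\mathcal D}$ be the set of covariance matrices of linear SEMs on $\mathcal D$.

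The *weight* of a directed path is the product of its edge coefficients. Since $(I-\Gamma)^{-1}=\sum_{r\ge0}\Gamma^r$, the entry $C_{ij}$ is the total weight of the directed paths from $j$ to $i$. By acyclicity,

$$i\to j\text{ in }\mathcal D\quad\Longrightarrow\quad X_i\text{ is a linear combination of }(\epsilon_k)_{k\ne j}. \tag{2}$$

Fix treatments $A\subset V$ and an outcome $Y\in V\setminus A$. A path from $A$ to $Y$ is *proper* if it meets $A$ only at its start.

**Definition 1 (Total effect)** Replace the equations for $X_A$ in Eq. (1) by $X_A=x_A$. The total effect $\tau_{AY}\in\mathbb R^{|A|}$ is the gradient in $x_A$ of the resulting mean of $X_Y$.

With $N=V\setminus A$, solving the remaining equations gives $\tau_{AY}=\Gamma_{A,N}[(I-\Gamma_{N,N})^{-1}]_{N,Y}$. Expanding the inverse gives the formula of Wright (1934): for $a\in A$,

$$(\tau_{AY})_a=\text{total weight of the proper directed paths from $a$ to $Y$ in $\mathcal D$}. \tag{3}$$

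### 3.2 MPDAGs and the identification criterion

An MPDAG $\mathcal G$ is a graph with directed and undirected edges, at most one per pair of vertices, that has no directed cycle and is closed under the orientation rules of Meek (1995). The class $[\mathcal G]$ consists of the DAGs that have the adjacencies and unshielded colliders of $\mathcal G$ and contain its directed edges. We assume throughout that $\mathcal D\in[\mathcal G]$.

Only the first two rules are needed. Suppose $u\to v-w$ in $\mathcal G$. The first rule says that $u$ and $w$ are adjacent. The second excludes $w\to u$, because $w\to u\to v$ would orient the edge $w-v$. Hence, in $\mathcal G$,

$$u\to v-w\quad\Longrightarrow\quad u\to w\ \text{ or }\ u-w. \tag{4}$$

A path $\langle v_0,\dots,v_r\rangle$ is *possibly causal* if $\mathcal G$ has no edge $v_j\to v_i$ with $i<j$.

**Theorem 2 (Perković, 2020, Proposition 3.2 and Theorem 3.6)** The effect of $A$ on $Y$ is identified from $\mathcal G$ if and only if

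> **(ID)** every proper, possibly causal path from $A$ to $Y$ in $\mathcal G$ begins with a directed edge.

We quote this result only to explain condition (ID), which is the hypothesis of the theorem of Guo and Perković. Our proofs start from (ID) itself.

### 3.3 Buckets

The *buckets* of $\mathcal G$ are the connected components that remain when its directed edges are deleted. For a bucket $B$, let $\operatorname{Pa}(B)$ be the set of vertices outside $B$ with a directed edge into $B$. An edge between two buckets is directed, and it has the same direction in $\mathcal G$ and in $\mathcal D$.

**Lemma 3 (Restrictive property)** If $i\in\operatorname{Pa}(B)$ and $j\in B$, then $i\to j$ in $\mathcal G$, and therefore in $\mathcal D$.

**Lemma 4** Under (ID), the first edge of every proper directed path from $A$ to $Y$ in $\mathcal D$ joins two different buckets.

Both lemmas are deduced from Eq. (4) in Appendix A.

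## 4. The block-recursive form

Let $B$ be a bucket and write $P=\operatorname{Pa}(B)$. The equations for $X_B$ read $X_B^\top(I-\Gamma_{B,B})=X_P^\top\Gamma_{P,B}+\epsilon_B^\top$. Equivalently,

$$X_B^\top-X_P^\top\Lambda_{P,B}=\epsilon_B^\top(I-\Gamma_{B,B})^{-1},\qquad \Lambda_{P,B}:=\Gamma_{P,B}(I-\Gamma_{B,B})^{-1}. \tag{5}$$

Let $\Lambda$ be the $V\times V$ matrix with these blocks and zeros elsewhere. A bucket with $P=\emptyset$ contributes no block. Let $D$ be the set of ancestors of $Y$, including $Y$, in the subgraph of $\mathcal G$ induced by $V\setminus A$.

**Proposition 5** Under (ID),

$$\tau_{AY}=F(\Lambda):=\Lambda_{A,D}\big[(I-\Lambda_{D,D})^{-1}\big]_{D,Y}. \tag{6}$$

**Proof** Call a directed path of $\mathcal D$ a *leg* if its first edge joins two buckets and all its other edges lie within a bucket. By Eq. (5), $\Lambda_{ij}$ is the total weight of the legs from $i$ to $j$. By Lemma 3, such a leg exists only if $i\to j$ in $\mathcal G$. So $\Lambda_{D,D}$ is nilpotent, and $F(\Lambda)_a$ is the total weight of the concatenations of legs from $a$ to $Y$ in which every leg ends in $D$.

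Each concatenation is a directed path, since $\mathcal D$ is acyclic, and the path determines its legs. By Eq. (3), it suffices to show that these paths are exactly the proper directed paths from $a$ to $Y$.

By Lemma 4, a proper directed path splits into legs when it is cut before each edge that joins two buckets. The ends of its legs avoid $A$ and form a directed path to $Y$ in $\mathcal G$. Hence they lie in $D$.

Conversely, suppose that a concatenation with all its leg ends in $D$ is not proper, and let $a'\neq a$ be its last vertex in $A$. As $a'\notin D$, this vertex is interior to a leg, so the edge leaving it lies within a bucket. The subpath from $a'$ to $Y$ then contradicts Lemma 4. ∎

## 5. Least squares and completeness

Let $X^{(1)},\dots,X^{(n)}$ be independent copies of $X$, and put $\widehat\Sigma=n^{-1}\sum_sX^{(s)}X^{(s)\top}$. By the law of large numbers, $\widehat\Sigma\to\Sigma$ almost surely. In particular $\widehat\Sigma$ is eventually positive definite, and estimators may be defined arbitrarily when it is not.

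**Definition 6 ($\mathcal G$-regression; Guo and Perković, 2022)** For a positive definite matrix $S$, let $L(S)$ have the block
$$L(S)_{P,B}=S_{P,P}^{-1}S_{P,B},\qquad P=\operatorname{Pa}(B),$$
for each bucket $B$, and zeros elsewhere. Put $g(S)=F(L(S))$. The $\mathcal G$-regression estimator is $g(\widehat\Sigma)$.

By Lemma 3, $L(S)$ is supported on the directed edges of $\mathcal G$. So $L(S)_{D,D}$ is nilpotent, and $g$ is smooth on the whole positive definite cone.

**Corollary 7** We have $L(\Sigma)=\Lambda$. Under (ID), $g(\Sigma)=\tau_{AY}$.

**Proof** By Lemma 3 and Eq. (2), $\mathbb E X_P\epsilon_B^\top=0$. Multiplying Eq. (5) on the left by $X_P$ and taking expectations gives $\Sigma_{P,B}=\Sigma_{P,P}\Lambda_{P,B}$. Now apply Proposition 5. ∎

## 6. Efficiency theory

Let $\mathcal T$ be the class of differentiable maps $f$ from the positive definite cone to $\mathbb R^{|A|}$ such that $f(\widehat\Sigma)\to_p\tau_{AY}$ under every linear SEM on a DAG in $[\mathcal G]$. These are the regular covariance-based estimators of Guo and Perković (2022). By continuity, the consistency requirement is equivalent to $f(\Sigma)=\tau_{AY}$ for every such SEM.

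For a differentiable $f$ with derivative $\mathrm df_\Sigma$ at $\Sigma$, the influence function and the asymptotic covariance are those given by the delta method, as in the original proof:

$$\varphi_f:=\mathrm df_\Sigma(XX^\top-\Sigma),\qquad \operatorname{acov}(f):=\mathbb E\,\varphi_f\varphi_f^\top .$$

**Theorem 8** Let $\mathcal G$ be an MPDAG satisfying (ID) for $A$ and $Y$, and let $X$ follow a linear SEM on some $\mathcal D\in[\mathcal G]$.

1. *(Completeness)* $g\in\mathcal T$.
2. *(Efficiency)* For every $f\in\mathcal T$, the matrix $\operatorname{acov}(f)$ is finite and
$$\operatorname{acov}(f)=\operatorname{acov}(g)+\operatorname{acov}(f-g)\succeq\operatorname{acov}(g). \tag{7}$$
3. *(Limit law)* Let $f\in\mathcal T$. If $f$ is continuously differentiable near $\Sigma$, as $g$ is, or if the errors have finite fourth moments, then $\sqrt n\,\{f(\widehat\Sigma)-\tau_{AY}\}\to_d\mathcal N(0,\operatorname{acov}(f))$.

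Parts 1 and 2 are the theorem of Guo and Perković. Part 3 justifies the delta method, and Appendix B shows that it can fail when neither of its conditions holds.

### 6.1 Edge products and estimators of zero

Define
$$\mathcal E:=\operatorname{span}\{X_i\epsilon_j: i\to j\text{ in }\mathcal D\}.$$
By Eq. (2), the two factors of each product are independent. Every element of $\mathcal E$ therefore has mean zero and finite variance.

**Lemma 9** Every coordinate of $\varphi_g$ belongs to $\mathcal E$.

**Proof** For a bucket $B$ with $P=\operatorname{Pa}(B)$, write
$$L(S)_{P,B}-\Lambda_{P,B}=S_{P,P}^{-1}\,(S_{P,B}-S_{P,P}\Lambda_{P,B}).$$
The second factor is linear in $S$, and it vanishes at $\Sigma$ by Corollary 7. By the product rule and Eq. (5), the influence function of this block is

$$\Sigma_{P,P}^{-1}X_P\,(X_B^\top-X_P^\top\Lambda_{P,B})=\Sigma_{P,P}^{-1}\,X_P\epsilon_B^\top\,(I-\Gamma_{B,B})^{-1}. \tag{8}$$

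By Lemma 3, the entries of $X_P\epsilon_B^\top$ belong to $\mathcal E$. The chain rule for $g=F\circ L$ finishes the proof. ∎

**Lemma 10** Let $h$ be a real differentiable function on the positive definite cone that vanishes on $\mathcal M_{\mathcal D}$. Then $\varphi_h$ has finite variance and is uncorrelated with every element of $\mathcal E$.

**Proof** Let $M$ be the symmetric matrix with $\mathrm dh_\Sigma(CUC^\top)=\operatorname{tr}(MU)$ for all symmetric $U$. Since $X=C\epsilon$,
$$\varphi_h=\epsilon^\top M\epsilon-\mathbb E\,\epsilon^\top M\epsilon .$$

Fix $j$. Let $Z$ be either $\epsilon_j$, or $X_i$ for a parent $i$ of $j$ in $\mathcal D$. In $X=C\epsilon$, replace $\epsilon_j$ by $\epsilon_j+tZ$, where $|t|<1$. In the first case this rescales one error. In the second case $X_i$ is unchanged by Eq. (2), so the new vector solves Eq. (1) with $\gamma_{ij}+t$ in place of $\gamma_{ij}$. Either way, the new covariance
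$$\Sigma_t=C\,\mathbb E\big[(\epsilon+tZe_j)(\epsilon+tZe_j)^\top\big]\,C^\top$$
lies in $\mathcal M_{\mathcal D}$, where $e_j$ is the $j$th unit vector. Differentiating $h(\Sigma_t)=0$ at $t=0$ gives

$$\mathbb E\,[Z\,(M\epsilon)_j]=0. \tag{9}$$

Taking $Z=\epsilon_j$ shows that $M_{jj}=0$ for every $j$. Hence $\varphi_h=\sum_{k\ne l}M_{kl}\epsilon_k\epsilon_l$, which has finite variance.

Now let $i\to j$ be an edge of $\mathcal D$, and write $\varphi_h=2\epsilon_j(M\epsilon)_j+R$, where $R$ collects the terms without $\epsilon_j$. None of $(M\epsilon)_j$, $R$ and $X_i$ involves $\epsilon_j$. By independence and Eq. (9) with $Z=X_i$,
$$\mathbb E[\varphi_h\,X_i\epsilon_j]=2\,\mathbb E[\epsilon_j^2]\;\mathbb E[X_i(M\epsilon)_j]+\mathbb E[\epsilon_j]\;\mathbb E[X_iR]=0.\qquad∎$$

### 6.2 Proof of Theorem 8

*Part 1.* The map $g$ is smooth, and Corollary 7 applies to every linear SEM on every DAG in $[\mathcal G]$.

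*Part 2.* Both $f$ and $g$ are consistent, so $f-g$ vanishes on $\mathcal M_{\mathcal D}$. Apply Lemma 10 to each of its coordinates. Together with Lemma 9, this shows that the two terms in $\varphi_f=\varphi_g+\varphi_{f-g}$ are square integrable and uncorrelated. Eq. (7) follows.

*Part 3.* With finite fourth moments, this is the central limit theorem for $\widehat\Sigma$ followed by the delta method.

Suppose instead that $f$ is continuously differentiable near $\Sigma$. Write $\widehat\Sigma=CU_nC^\top$ with $U_n=n^{-1}\sum_s\epsilon^{(s)}\epsilon^{(s)\top}$, and put $\widetilde\Sigma=C\operatorname{diag}(U_n)C^\top$. Both $\widehat\Sigma$ and $\widetilde\Sigma$ converge to $\Sigma$. Their difference is $O_p(n^{-1/2})$, because $\epsilon_k\epsilon_l$ has mean zero and finite variance for $k\neq l$.

Only the error variances change along the segment from $\Sigma$ to $\widetilde\Sigma$, so $f$ equals $\tau_{AY}$ on it. Thus $f(\widetilde\Sigma)=\tau_{AY}$ and $\mathrm df_\Sigma(\widetilde\Sigma-\Sigma)=0$. By the mean value theorem and the continuity of $\mathrm df$,
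$$f(\widehat\Sigma)-\tau_{AY}=\mathrm df_\Sigma(\widehat\Sigma-\widetilde\Sigma)+o_p(n^{-1/2})=\mathrm df_\Sigma(\widehat\Sigma-\Sigma)+o_p(n^{-1/2}).$$
The leading term is an average of $n$ independent copies of $\varphi_f$, and the central limit theorem applies by Part 2. ∎

### 6.3 The value of the bound

The proof did not need a formula for $\operatorname{acov}(g)$. The explicit bound of Guo and Perković can, however, be read off from Eq. (8).

**Corollary 11** In the setting of Theorem 8, fix $w\in\mathbb R^{|A|}$. Let $H_B$ be the gradient of $w^\top F$ at $\Lambda$ with respect to the block $\Lambda_{\operatorname{Pa}(B),B}$. Let $\Omega_B$ be the covariance of $\eta_B:=(I-\Gamma_{B,B})^{-\top}\epsilon_B$. Then
$$w^\top\operatorname{acov}(g)\,w=\sum_{B:\ \operatorname{Pa}(B)\neq\emptyset}\operatorname{tr}\big(H_B^\top\,\Sigma_{\operatorname{Pa}(B),\operatorname{Pa}(B)}^{-1}\,H_B\,\Omega_B\big).$$

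**Proof** By Eq. (8), $w^\top\varphi_g=\sum_BX_P^\top\Sigma_{P,P}^{-1}H_B\eta_B$, where $P=\operatorname{Pa}(B)$. Since $X_P$ and $\eta_B$ are independent, the variance of each summand is the stated trace. Edge products $X_i\epsilon_j$ and $X_k\epsilon_l$ with $j\ne l$ are uncorrelated, because the error that comes later in a topological order of $\mathcal D$ is independent of the other three factors. So the summands are uncorrelated. ∎

## 7. Final remarks

**Sample means.** Eq. (7) persists if $f$ also depends differentiably on the sample mean, for example through the centered sample covariance. Its influence function then gains a term linear in $\epsilon$. That term is uncorrelated with $\mathcal E$, since Eq. (2) gives $\mathbb E[\epsilon_kX_i\epsilon_j]=0$ for every $k$ and every edge $i\to j$.

**Constraints within a bucket.** The proof outline in Guo and Perković (2020) takes a consistent estimator to have zero derivative with respect to each $\Omega_B$. This needs qualification when a bucket contains nonadjacent vertices. In that case $\Omega_B$ has a vanishing partial covariance, and adding its sample version to $g$ preserves consistency while making the derivative nonzero. Lemma 10 covers such estimators, because its perturbations stay inside the model.

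## Appendix A. Proofs of the graphical lemmas

**Proof of Lemma 3** The vertex $i$ points to some vertex of $B$ and has no undirected edge to $B$. By Eq. (4), whenever it points to a vertex of $B$, it also points to the undirected neighbors of that vertex. Since $B$ is connected by undirected edges, $i$ points to all of $B$. ∎

**Proof of Lemma 4** Let $p$ be a proper directed path from $A$ to $Y$ in $\mathcal D$, and suppose that its first edge $a\to d$ lies within a bucket. Let $W$ be the set of vertices of $p$ other than $a$, and let $\operatorname{Pa}(a)$ be the set of parents of $a$ in $\mathcal G$. The set $W$ avoids $A$ because $p$ is proper. It avoids $\operatorname{Pa}(a)$ because $\mathcal D$ is acyclic.

Take a shortest undirected path $a=u_0-\dots-u_k=d$ in $\mathcal G$. Clearly $u_1\notin\operatorname{Pa}(a)$. If $k\ge2$, none of $u_2,\dots,u_k$ has an undirected edge to $a$. Then $a\to u_k$ in $\mathcal G$, and Eq. (4) gives $a\to u_l$ successively for $l=k-1,\dots,2$. So this path avoids $\operatorname{Pa}(a)$.

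We may therefore choose a shortest path $a=v_0-\dots-v_m$ among the undirected paths from $a$ to $W$ that avoid $\operatorname{Pa}(a)$. It meets $W$ only at $v_m$. Continue it along $p$ to obtain a path $q=\langle v_0,\dots,v_r\rangle$ from $a$ to $Y$, which also avoids $\operatorname{Pa}(a)$.

We claim that $q$ is possibly causal. If not, take an edge $v_j\to v_i$ of $\mathcal G$ with $i<j$ and $i$ minimal. Then $i>0$ because $q$ avoids $\operatorname{Pa}(a)$, and $i<m$ because $v_m\to\dots\to v_r$ in the acyclic graph $\mathcal D$. Apply Eq. (4) to $v_j\to v_i-v_{i-1}$. By the minimality of $i$, we get $v_j-v_{i-1}$. Now $v_0-\dots-v_{i-1}-v_j$, continued to $v_m$ if $j<m$, is an undirected path from $a$ to $W$ that avoids $\operatorname{Pa}(a)$. Its length is $i+\max(m-j,0)<m$, a contradiction.

The last vertex of $q$ in $A$ is some $v_s$ with $s<m$. The subpath from $v_s$ to $Y$ is proper and possibly causal, and it begins with the undirected edge $v_s-v_{s+1}$. This contradicts (ID). ∎

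## Appendix B. The conditions for the limit law

The following example is not used in the proof. It shows that when $f$ is merely differentiable and fourth moments are infinite, $\operatorname{acov}(f)$ in Eq. (7) cannot be replaced by the covariance of the limit law.

Let $\mathcal G$ have vertices $1,2,3$ and the single edge $1\to2$, with $A=\{1\}$ and $Y=2$. Write $b=S_{12}/S_{11}=g(S)$, $u=S_{13}$ and $z=S_{33}-1$. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define
$$f(S)=b-b\,\chi(b/z^2)\,\{1-\chi(u/z^4)\}\quad\text{if }z\ne0,\qquad f(S)=b\quad\text{if }z=0.$$
This map is smooth where $z\neq0$ and satisfies $|f-b|\le2z^2$, so it is differentiable everywhere. It equals $g$ when $u=0$, so $f\in\mathcal T$.

Let $\gamma_{12}=0$ and let $\epsilon_1,\epsilon_2$ be standard normal. Let $\epsilon_3$ be symmetric, with $\epsilon_3^2$ Pareto of index $5/4$ and mean $1$. At $S=\widehat\Sigma$, the variables $\sqrt n\,b$ and $\sqrt n\,u$ have standard normal limits, and $n^{1/5}z$ has a nondegenerate stable limit (Feller, 1971, §XVII.5). None of these limits has an atom at zero, so $b/z^2\to_p0$ and $|u|/z^4\to_p\infty$. Hence $f(\widehat\Sigma)=0=\tau_{AY}$ with probability tending to one, although $\operatorname{acov}(f)=\operatorname{acov}(g)=1$.
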